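\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\EX}{\mathbb{E}}
\newcommand{\ES}{\widetilde{\mathbb{E}}_S}
\newcommand{\usigma}{\underline{\sigma}}
\newcommand{\uphi}{\underline{\phi}}
\newcommand{\ux}{\underline{x}}
\newcommand{\ug}{\underline{g}}
\newcommand{\utg}{\underline{\tilde g}}

\title{A short proof that low-order statistics are\\ computationally sufficient for Ising models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ising models are hard to learn from their sufficient statistics, but can be learned efficiently from full samples. Jayakumar, Shukla, Vuffray, Lokhov and Misra found a tractable regime in between: for a model of $\ell_1$ width $\gamma$, statistics of order $O(\gamma+\log(1/\epsilon))$ allow gradient descent to find every coupling to accuracy $\epsilon$. Their proof first bounds the value of a convex loss and then studies its curvature. We give a simpler proof of their theorem, for the same algorithm with the same parameters. Flipping two spins shows, in four lines, that the negative gradient points toward the true parameters. One telescoping sum then bounds the error of the couplings directly. The resulting error bound is smaller than the original one by a factor of order $\sqrt{1+\gamma}$.
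\end{abstract}

\section{Introduction}

The difficulty of learning a Gibbs distribution depends on what the learner is allowed to see. The means and pair correlations of an Ising model determine its parameters, but computing the parameters from them is intractable in general \cite{montanari,bgs}. When whole configurations are observed, efficient algorithms exist \cite{bresler,vmlc,km}. Jayakumar, Shukla, Vuffray, Lokhov and Misra \cite{source} recently showed that a table of moments of moderate order is already enough. Their proof, the only one we know of, controls the value of a loss function and then converts this into a statement about parameters. This leads to the question:

\emph{Can one see directly, without passing through the value of a loss, why gradient steps computed from low-order statistics lead to the true couplings?}

We consider the distribution of $p$ spins $\usigma\in\{-1,1\}^p$ given by
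\begin{equation}\label{eq:model}
\mu(\usigma)=\frac{e^{E(\usigma)}}{Z},\qquad
E(\usigma)=\sum_{u<v}\theta^*_{uv}\sigma_u\sigma_v+\sum_u\theta^*_u\sigma_u ,
\end{equation}
where $\theta^*_{vu}=\theta^*_{uv}$. The learner knows a bound $\gamma>0$ on the \emph{$\ell_1$ width}, so that $|\theta^*_u|+\sum_{v\ne u}|\theta^*_{uv}|\le\gamma$ for every $u$.

The algorithm of \cite{source} runs projected gradient descent on the \emph{Interaction Screening} loss of \cite{vmlc}. It replaces the exponential in the gradient by a Taylor polynomial, whose expectation can be read from the table. Its analysis takes five lemmas and five appendices \cite[Lemmas 2--6, Appendices A--E]{source} and has two stages. The first shows that the output nearly minimizes the loss, using convexity and the fact that the true parameters are a minimizer. The second bounds the curvature of the loss from below. It uses the inequality $e^{-y}-1+y\ge y^2/(2+|y|)$, proved by a case analysis of second derivatives, followed by a passage from second moments to variances, the law of total variance, and a bound on the conditional variance of a spin.

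In this work we prove the same result (Theorem~\ref{thm:main}) in one stage, by following the distance from the iterates to the true parameters. The main point is Lemma~\ref{lem:flip}, which bounds the inner product of the gradient with the current error. For a coupling $\theta^*_{uv}$, flipping $\sigma_u$ turns this inner product into a sum of terms $y\sinh y\ge y^2$, and flipping $\sigma_v$ then isolates the error in that coupling. This computation replaces the convexity argument, the identification of the minimizer and the whole curvature stage. It also avoids the factor $1+\gamma$ that is lost in the denominator $2+|y|$.

The theorem and the algorithm are due to \cite{source}. We also keep their way of bounding the error of the approximate gradient, by a coefficient count and a Chernoff bound, in the condensed form of Lemma~\ref{lem:grad}. Our proof of Theorem~\ref{thm:main} relies on no result of \cite{source} and on no earlier result about Ising models.

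\subsection{Further Related Work}

\paragraph{Interaction screening.}
Vuffray, Misra, Lokhov and Chertkov \cite[Lemmas 1 and 2]{vmlc} use the flip of $\sigma_u$ to compute the mean and variance of the gradient at the true parameters. We apply the same symmetry at an arbitrary point. Summing an exponential loss over the two values of a label is also familiar from boosting \cite{fht}. The curvature argument described above goes back to \cite{vmlc}, and versions for the $\ell_\infty$ error appear in \cite{gkk,vml}. Along with \cite[Lemma 6]{source}, the closest statement to our Lemma~\ref{lem:flip} is that of Goel, Kane and Klivans \cite[Lemma 3]{gkk}, which bounds the excess loss on the $\ell_1$ ball with constant $e^{-3\gamma}/(1+\gamma)$. Isolating one coefficient through the randomness of one spin is an idea used by Klivans and Meka \cite{km}. Removing spins from the energy is the basic step of the cavity method \cite{mpv}.

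\paragraph{Distance as a potential.}
Tracking the distance to the true parameter is the classical way to analyze the perceptron, and it is used for generalized linear models in \cite{kkks}. Estimation through a monotone vector field, in place of a loss, is developed for instance in \cite{jnxx}. The telescoping sum that we use is the standard one for projected gradient descent \cite{zinkevich,bubeck}. It is applied with inexact gradients in \cite{bgs,source}.

\paragraph{Notation:}
Vectors are underlined, $[p]=\{1,\dots,p\}$, and $\EX$ is expectation under $\mu$. For $K\subseteq[p]$ we write $\sigma_K=\prod_{i\in K}\sigma_i$. The Euclidean projection onto $\mathcal B=\{\ux\in\mathbb R^p:\|\ux\|_1\le\gamma\}$ is $\mathcal P$. For $z>0$, the Lambert function $W(z)$ is the positive solution $w$ of $we^w=z$.

\section{Interaction screening through spin flips}

We first recall the input and the algorithm of \cite{source}. We then state and prove the guarantee on the couplings (Theorem~\ref{thm:main}), and deduce structure recovery (Corollary~\ref{cor:structure}).

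Each node $u$ is treated separately, so we suppress $u$ in the notation. Define the features $\uphi\in\{-1,1\}^p$ and the true local parameters $\ux^*\in\mathcal B$ by
\[
\phi_u=\sigma_u,\quad x^*_u=\theta^*_u,\qquad\qquad
\phi_v=\sigma_u\sigma_v,\quad x^*_v=\theta^*_{uv}\quad(v\ne u).
\]
Thus $\langle\ux^*,\uphi\rangle$ is the sum of the terms of $E$ that contain $\sigma_u$. The gradient of the interaction screening loss $\EX\, e^{-\langle\ux,\uphi\rangle}$ is
\begin{equation}\label{eq:g}
\ug(\ux)=-\EX\big[\uphi\, e^{-\langle\ux,\uphi\rangle}\big]
=-\sum_{k\ge0}\frac{(-1)^k}{k!}\,\EX\big[\uphi\,\langle\ux,\uphi\rangle^k\big].
\end{equation}

\subsection{Moment table and coupling recovery}

\begin{definition}[Approximate moment table \cite{source}]\label{def:table}
A table $S=(S[K])_{K\subseteq[p],\,|K|\le D}$ is \emph{$\tau$-accurate} if $|S[K]-\EX\sigma_K|\le\tau$ for all its entries. A \emph{$(D,\tau,\delta)$-approximate moment table} is a random such table that is $\tau$-accurate with probability at least $1-\delta$.
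\end{definition}

For a polynomial $f$ in the spins, let $\ES[f]$ be the number obtained by expanding $f$, reducing with $\sigma_i^2=1$, and replacing each $\sigma_K$ by $S[K]$. The approximate gradient is\footnote{The display defining the approximate gradient in the proof in \cite{source} omits the leading minus sign. Step (i) of their algorithm and the formula in their Appendix H include it, as we do.}
\begin{equation}\label{eq:gt}
\utg(\ux)=-\sum_{k=0}^{d}\frac{(-1)^k}{k!}\,\ES\big[\uphi\,\langle\ux,\uphi\rangle^k\big].
\end{equation}
A product of $k+1$ features contains at most $k+1$ spins other than $\sigma_u$, and contains $\sigma_u$ only when $k$ is even. Hence a table of order $D=d+2-(d\bmod2)$ suffices to evaluate \eqref{eq:gt}.

\begin{algorithm}[t]
\caption{Interaction screening from a moment table \cite[Algorithm 1]{source}}
\label{alg:main}
\DontPrintSemicolon
\textbf{Input:} degree $d$, table $S$, width bound $\gamma$, step size $\eta$, number of steps $T$\;
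\For{$u=1$ \textbf{to} $p$}{
  $\ux^{1}\leftarrow0$\;
  \For{$t=1$ \textbf{to} $T$}{
    $\ux^{t+1}\leftarrow\mathcal P\big(\ux^t-\eta\,\utg(\ux^t)\big)$\;
  }
  $\hat\theta_{uv}\leftarrow\frac1T\sum_{t=1}^Tx^t_v$ for every $v\ne u$\;
}
\textbf{Output:} the coupling estimates $\hat\theta_{uv}$\;
\end{algorithm}

The following is Theorem 1 of \cite{source}. The hypotheses and parameters are unchanged, and the conclusion is slightly stronger.

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le4\gamma$ and $C=3\gamma+\log\frac{16\gamma(1+\gamma)}{\epsilon^2}$. Set
\begin{gather*}
d=\left\lceil\frac{C}{W(C/(e\gamma))}\right\rceil-1,\qquad
D=d+2-(d\bmod 2),\qquad
\tau=\frac{\epsilon^2e^{-4\gamma}}{16\gamma(1+\gamma)},\\
T=\left\lceil\frac{576\,p\gamma^2e^{8\gamma}(1+\gamma)^2}{\epsilon^4}\right\rceil,\qquad
\eta=\frac{2\gamma e^{-\gamma}}{3\sqrt{pT}} .
\end{gather*}
If $S$ is a $(D,\tau,\delta)$-approximate moment table, then with probability at least $1-\delta$ over $S$ the output of Algorithm~\ref{alg:main} satisfies
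\[
\max_{u\in[p],\,v\ne u}|\hat\theta_{uv}-\theta^*_{uv}|^2\;\le\;6\gamma e^{4\gamma}\tau\;=\;\frac{3\epsilon^2}{8(1+\gamma)}\;<\;\epsilon^2 .
\]
\end{theorem}

The assumption $\epsilon\le4\gamma$ gives $C>3\gamma$. Since $W(3/e)>1/2$, the degree satisfies $d<2C=O(\gamma+\log(1/\epsilon))$. The sample complexity of \cite[Corollary 1]{source} follows in the same way as there.

\begin{corollary}\label{cor:samples}
The conclusion of Theorem~\ref{thm:main} holds if each $S[K]$ is the average of $\sigma_K$ over $n\ge2\tau^{-2}\big(D\log(ep)+\log\frac2\delta\big)$ independent samples from $\mu$. Different entries may share samples.
\end{corollary}
\begin{proof}
By Hoeffding's inequality, each of the at most $(ep)^D$ entries has error above $\tau$ with probability at most $2e^{-n\tau^2/2}$. Take a union bound.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
The idea is that every step reduces the squared distance to $\ux^*$ in proportion to the squared error of any given coupling, up to a small additive term. The squared distance starts at no more than $\gamma^2$, so the error must be small on average.

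Assume that $S$ is $\tau$-accurate. This one event has probability at least $1-\delta$, and everything below is deterministic. Fix $u$ and $v\ne u$. All that we need about $C$, $\tau$ and $T$ is
\begin{equation}\label{eq:params}
\tau e^{\gamma}=e^{-C}<1,\qquad T=\left\lceil\frac{9p}{4\tau^2}\right\rceil ,
\end{equation}
which is read off from their definitions. The first lemma comes from comparing \eqref{eq:g} with \eqref{eq:gt} term by term, as is done in Appendix~\ref{app:grad}.

\begin{lemma}[Gradient error]\label{lem:grad}
For $\ux\in\mathcal B$ we have $\|\utg(\ux)\|_\infty\le2e^\gamma$ and $\|\utg(\ux)-\ug(\ux)\|_\infty\le2\tau e^\gamma$.
\end{lemma}

The second lemma is the only place where the form \eqref{eq:model} of the distribution is used.

\begin{lemma}[Two spin flips]\label{lem:flip}
For every $\ux\in\mathbb R^p$ we have $\langle\ug(\ux),\ux-\ux^*\rangle\ge e^{-3\gamma}(x_v-x^*_v)^2$.
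\end{lemma}
\begin{proof}
Let $A=\langle\ux^*,\uphi\rangle$, and let $B$ be the sum of the terms of $E$ that contain $\sigma_v$ but not $\sigma_u$. Then $|A|,|B|\le\gamma$ and $\mu=\nu e^{A+B}$, where the weight $\nu>0$ depends on neither $\sigma_u$ nor $\sigma_v$. Put $\Delta=x_v-x_v^*$ and
\[
Y=\langle\ux-\ux^*,\uphi\rangle=\sigma_u(\Delta\sigma_v+h),
\]
where $h$ also depends on neither spin. Since $\mu\, e^{-\langle\ux,\uphi\rangle}=\nu e^{B}e^{-Y}$,
\begin{align*}
\langle\ug(\ux),\ux-\ux^*\rangle=-\sum_{\usigma}\nu e^B\,Ye^{-Y}
&=\sum_{\usigma}\nu e^B\,Y\sinh Y &&\text{(flip $\sigma_u$)}\\
&\ge e^{-\gamma}\sum_{\usigma}\nu\,(\Delta\sigma_v+h)^2 &&(Y\sinh Y\ge Y^2)\\
&=e^{-\gamma}\sum_{\usigma}\nu\,(\Delta^2+h^2) &&\text{(flip $\sigma_v$)}\\
&\ge e^{-3\gamma}\Delta^2 &&(\nu\ge e^{-2\gamma}\mu).
\end{align*}
Here ``flip'' means averaging each summand with its value at the flipped configuration. The first flip fixes $\nu e^B$ and negates $Y$. The second fixes $\nu$ and $h$ and negates the cross term $2\Delta h\sigma_v$.
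\end{proof}

Now let $r_t=\|\ux^t-\ux^*\|_2^2$. Euclidean projection onto a closed convex set does not increase the distance to a point of that set \cite[Lemma 3.1]{bubeck}. This fact, followed by the two lemmas and $\|\ux^t-\ux^*\|_1\le2\gamma$, gives
\begin{align*}
r_{t+1}&\le r_t-2\eta\,\langle\utg(\ux^t),\ux^t-\ux^*\rangle+\eta^2\|\utg(\ux^t)\|_2^2\\
&\le r_t-2\eta\big(e^{-3\gamma}(x^t_v-x^*_v)^2-4\gamma\tau e^\gamma\big)+4\eta^2pe^{2\gamma}.
\end{align*}
Sum over $t\le T$, use $r_1\le\gamma^2$ and $r_{T+1}\ge0$, and divide by $2\eta T$. The square of an average is at most the average of the squares, so
\[
e^{-3\gamma}(\hat\theta_{uv}-\theta^*_{uv})^2
\le4\gamma\tau e^\gamma+\frac{\gamma^2}{2\eta T}+2\eta pe^{2\gamma}
=\gamma e^\gamma\left(4\tau+\Big(\frac34+\frac43\Big)\sqrt{\frac pT}\right)
\le6\gamma e^\gamma\tau .
\]
The last step uses $\sqrt{p/T}\le2\tau/3$ from \eqref{eq:params}. As $u$ and $v$ were arbitrary, the theorem follows. \qed

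\subsection{Structure learning}

The usual thresholding argument recovers the interaction graph, as in \cite[Theorem 2]{source}.

\begin{corollary}\label{cor:structure}
Let $0<\alpha\le\gamma$, and suppose that every nonzero coupling has magnitude at least $\alpha$. In the setting of Theorem~\ref{thm:main} with $\epsilon=\alpha/2$, with probability at least $1-\delta$ the pairs with $|\hat\theta_{uv}|\ge\alpha/2$ are exactly the pairs with $\theta^*_{uv}\ne0$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, all the errors are strictly smaller than $\alpha/2$.
\end{proof}

\section{Conclusion}

The computational sufficiency of low-order statistics follows from a comparison of two power series, two spin flips and one telescoping sum. The proof uses $C$, $\tau$ and $T$ only through \eqref{eq:params}. To reach accuracy $\epsilon\le 4\gamma$ one may therefore take $\tau=\epsilon^2e^{-4\gamma}/(6\gamma)$, which is less than $e^{-\gamma}$, define $C$ and $T$ by \eqref{eq:params}, and define $d$, $D$ and $\eta$ from them as before. This removes the factor $(1+\gamma)^2$ from both the number of steps and the number of samples. The exponent $3\gamma$ in Lemma~\ref{lem:flip} cannot be lowered (Appendix~\ref{app:sharp}). Our argument does not address the question, raised in \cite{source}, of the smallest order of statistics that allows efficient learning.

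\appendix

\section{Proof of Lemma~\ref{lem:grad}}\label{app:grad}

Each coordinate of $\uphi\,\langle\ux,\uphi\rangle^k$ is a combination of monomials whose coefficients have total absolute value at most $\|\ux\|_1^k\le\gamma^k$. Its expectation therefore has magnitude at most $\gamma^k$, and for $k\le d$ it changes by at most $\tau\gamma^k$ when $\EX$ is replaced by $\ES$. Summing with weights $1/k!$ gives
\[
\|\utg(\ux)\|_\infty\le(1+\tau)e^\gamma\le2e^\gamma,
\qquad
\|\utg(\ux)-\ug(\ux)\|_\infty\le\tau e^\gamma+\sum_{k>d}\frac{\gamma^k}{k!}.
\]
For the tail, put $w=W(C/(e\gamma))>0$ and $N=C/w\le d+1$. The equation defining $w$ says that $\gamma e^{1+w}=N$. Hence
\[
\sum_{k>d}\frac{\gamma^k}{k!}
\le\sum_{k\ge0}\frac{\gamma^k}{k!}\,e^{(1+w)(k-N)}
=e^{N-(1+w)N}=e^{-C}=\tau e^\gamma ,
\]
where the last equality is \eqref{eq:params}. \qed

\section{Sharpness of Lemma~\ref{lem:flip}}\label{app:sharp}

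This example is not needed for Theorem~\ref{thm:main}. Take two spins $u,v$ with $\theta^*_{uv}=0$ and $\theta^*_u=\theta^*_v=\gamma$, and choose $\ux$ so that $Y=\Delta\sigma_u(\sigma_v-\tanh\gamma)$. Here $\nu e^B=e^{\gamma\sigma_v}/(4\cosh^2\gamma)$. The first line of the computation in Lemma~\ref{lem:flip} gives
\[
\lim_{\Delta\to0}\frac{\langle\ug(\ux),\ux-\ux^*\rangle}{\Delta^2}
=\frac{\EX(\sigma_v-\tanh\gamma)^2}{\cosh\gamma}
=\frac1{\cosh^3\gamma}\le8e^{-3\gamma}.
\]
The constant in Lemma~\ref{lem:flip} is thus within a factor of $8$ of the best possible one, for every $\gamma$.

\end{document}
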